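# A Short Proof of the PAC Bound for MDPs with Continuous Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent facing a sequence of episodic Markov Decision Processes (MDPs) whose parameters vary smoothly with an observed, adversarially chosen context. Modi, Jiang, Singh and Tewari proved a PAC bound for their Cover-Rmax algorithm in this setting. We give a one-page proof for the same algorithm with the same parameters, and remove a logarithmic factor from the bound. The proof follows the planner's forecast of the return along the real trajectory, and its only outside tools are Hoeffding's lemma and Ville's inequality. We also prove the accompanying lower bound directly. For linear combinations of MDPs, the same argument gives a bound smaller than theirs once the test for known pairs is changed.

## 1 Introduction

A clinic that treats each patient for a short time must learn from earlier patients with similar records. Modi et al. (2017) model this by a *Contextual Markov Decision Process* (CMDP), in which the record is a context that determines the MDP for one episode. Their Cover-Rmax algorithm pools data from nearby contexts. Its PAC guarantee, their Theorem 3.2, is the result we take as their main theorem.

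The original proof follows the classical analysis of Rmax. It compares three MDPs: the true one, an induced one with exact parameters, and an induced one with estimated parameters. These are linked by a simulation lemma, two induced inequalities and an explore-or-exploit corollary, each resting on Kakade (2003). Mistakes are then counted separately in each ball of the cover.

Our proof uses trajectories of the true MDP only. Call the reward collected so far, plus the planner's value of the current state, the *forecast*. No policy makes the forecast rise much on average. Under the agent's policy it does not fall much on average until an unknown state is reached, and from there it can fall by at most 1. This observation replaces all the comparisons between MDPs. A single product of random variables then counts the mistakes in all balls together.

Section 3 contains the complete proof, and Section 3.1 proves the lower bound. Both results are obtained at full strength. Section 4 is a supplement on the linear setting, where our statement differs from the original in a way we specify.

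## 2 Contextual Markov Decision Process

### 2.1 Problem setup and notation

**Definition 2.1 (Contextual MDP).** A CMDP has a context space $\mathcal C$, a set of $S$ states and a set of $A$ actions. Each $c\in\mathcal C$ determines an MDP $M^c$ with transitions $p^c(\cdot|s,a)$, rewards in $[0,1]$ with means $r^c(s,a)$, and initial distribution $\mu$.

We assume $A\ge2$, since otherwise every policy is optimal. Episodes have length $H$. The value of a policy is
$$V^\pi_M=\mathbb E\Big[\frac1H\sum_{h=0}^{H-1}r_h\Big],$$
and $V^*_M$ is the optimal value.

In episode $t$ the agent sees a context $c_t$, which may depend on the entire past, and follows a policy $\pi_t$ in $M^{c_t}$. Exploratory actions are part of $\pi_t$. We write
$$g_t=V^*_{M^{c_t}}-V^{\pi_t}_{M^{c_t}},\qquad B=\#\{t: g_t>\epsilon\}.$$
Logarithms inside $O(\cdot)$ are understood to be at least 1.

The upper bounds use two textbook facts.

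* **Hoeffding's lemma** (Hoeffding, 1963). If $y$ is a random variable in $[0,1]$, then $\mathbb E\,e^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2/8}$ for all real $\lambda$.
* **Ville's inequality** (Ville, 1939). Let $Z_1,Z_2,\ldots$ be nonnegative and adapted to a filtration, each with conditional mean at most 1 given the past. With probability at least $1-\beta$, we have $Z_1\cdots Z_n\le1/\beta$ for all $n$.

## 3 Cover-Rmax

**Definition 3.1 (Smoothness).** Let $\phi$ be a metric on contexts. A CMDP has smoothness parameters $L_p,L_r$ if, for all $c,c',s,a$,
$$\|p^c(\cdot|s,a)-p^{c'}(\cdot|s,a)\|_1\le L_p\,\phi(c,c'),\qquad |r^c(s,a)-r^{c'}(s,a)|\le L_r\,\phi(c,c').$$

Let $\mathcal N(\mathcal C,r)$, assumed finite, be the least number of balls of radius $r$ that cover $\mathcal C$.

**The Rmax template.** At the start of an episode, the agent declares some pairs $(s,a)$ *known* for the current context. For these it has estimates $\hat r(s,a)\in[0,1]$ and distributions $\hat p(\cdot|s,a)$. Let $K$ be the set of states at which all actions are known. For a function $f$ on states, put
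$$T^cf(s,a)=\frac{r^c(s,a)}H+\sum_{s'}p^c(s'|s,a)f(s'),$$
and define $\hat T$ likewise from the estimates.

The agent plans as though states outside $K$ were absorbing with reward 1. That is, it computes $v_H=0$ and
$$v_h(s)=\begin{cases}\max_a\hat Tv_{h+1}(s,a),&s\in K,\\ (H-h)/H,&s\notin K.\end{cases}\tag{1}$$
In $K$ it takes a maximizing action. Outside $K$ it takes an action that is still unknown and records the reward and next state, which we call an *update*. If earlier updates in the same episode have left no such action, it acts arbitrarily and records nothing.

By induction, $0\le v_h\le(H-h)/H$. Hence $v_1,\ldots,v_H$ lie in the cube $F=[0,1-1/H]^S$.

**The algorithm.** Cover-Rmax uses the parameters
$$r_0=\min\Big(\frac{\epsilon}{8HL_p},\frac{\epsilon}{8L_r}\Big),\quad N=\mathcal N(\mathcal C,r_0),\quad \ell=\ln\frac{2^SNSA}{\delta},\quad m=\Big\lceil\frac{128H^2\ell}{\epsilon^2}\Big\rceil .$$
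These are the choices of Modi et al., with their failure probability $\delta/N$ per ball substituted into $m$. Each context is assigned to a ball containing it in an $r_0$-cover of size $N$. A pair is known in a ball once it has received $m$ updates there. Its estimates are the averages of those $m$ observations.

**Theorem 3.2 (PAC bound for Cover-Rmax).** *Let $0<\epsilon,\delta\le1$. On every CMDP with smoothness parameters $L_p,L_r$, with probability at least $1-\delta$, Cover-Rmax satisfies*
$$B\le\frac{32\,NSAm}{\epsilon}=O\Big(\frac{NH^2SA}{\epsilon^3}\Big(S+\ln\frac{NSA}{\delta}\Big)\Big).$$

The original statement has $S+\ln\frac{NSA}\delta\ln\frac N\delta$ in the inner parentheses, so it follows from this one.

Put $\eta=15\epsilon/32$. Call episode $t$ *accurate* if its estimates satisfy
$$|\hat Tf(s,a)-T^{c_t}f(s,a)|\le\eta/H\qquad\text{for all } s\in K,\text{ all } a,\text{ and all } f\in F.\tag{2}$$
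Whether this holds is determined before the episode is played.

**Lemma 3.3.** *Suppose an instance of the template never makes more than $U$ updates in total. With probability at least $1-\delta/2$, the number of accurate episodes with $g_t>\epsilon$ is at most $\frac{32}\epsilon\big(U\ln2+\ln\frac2\delta\big)$.*

*Proof.* Condition on everything up to the planning step of episode $t$. Let $\tau$ be the first $h<H$ with $s_h\notin K$, or $\tau=H$ if there is none. Let $q_t$ be the probability that $\tau<H$ under $\pi_t$.

Along a trajectory of $M^{c_t}$, define the forecast
$$Y_h=\frac1H\sum_{k<h}r_k+v_h(s_h)\in[0,1].$$
The mean of $Y_0$ is the same for all policies, and the mean of $Y_H$ is the value of the policy being run. Given the trajectory up to $(s_h,a_h)$, the increment $Y_{h+1}-Y_h$ has mean
$$T^{c_t}v_{h+1}(s_h,a_h)-v_h(s_h).$$

Suppose the episode is accurate. Then this drift is at most $\eta/H$ for every action. In $K$ this follows from (1) and (2). Outside $K$ the drift is at most 0, because $T^{c_t}v_{h+1}\le(H-h)/H$. Under $\pi_t$ the drift is also at least $-\eta/H$ while $h<\tau$, since $a_h$ attains the maximum in (1). Summing the drifts, and using $Y_H\ge Y_\tau-\mathbb I\{\tau<H\}$, we get
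$$V^*_{M^{c_t}}\le\mathbb EY_0+\eta,\qquad V^{\pi_t}_{M^{c_t}}\ge\mathbb E^{\pi_t}Y_\tau-q_t\ge\mathbb EY_0-\eta-q_t.$$
Thus $g_t\le2\eta+q_t$, and an accurate episode with $g_t>\epsilon$ has $q_t>\epsilon/16$.

Now consider all episodes, and let $X_t$ indicate that $\tau<H$ in episode $t$. An episode with $X_t=1$ makes an update at step $\tau$, so $\sum_tX_t\le U$. The factor $2^{-X_t}e^{q_t/2}$ has conditional mean $(1-q_t/2)e^{q_t/2}\le1$. By Ville's inequality, with probability at least $1-\delta/2$,
$$\sum_t q_t/2\le U\ln2+\ln(2/\delta).$$
Each episode we are counting contributes more than $\epsilon/32$ to the left side. ∎

*Proof of Theorem 3.2.* We show that, with probability at least $1-\delta/2$, every episode is accurate.

Fix a ball, a pair $(s,a)$, a vertex $f$ of $F$ and a sign. Each update of this pair in this ball yields a number $y=r_h/H+f(s_{h+1})\in[0,1]$ with conditional mean $\bar y=T^{c_t}f(s,a)$. Give this step the factor $\exp(\pm\lambda(y-\bar y)-\lambda^2/8)$, where $\lambda=\epsilon/(2H)$, and give all other steps the factor 1. The decision to update precedes the outcome, so Hoeffding's lemma shows that each factor has conditional mean at most 1.

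Apply Ville's inequality with $\beta=e^{-\ell}/4$ to each of the at most $2\cdot2^SNSA$ choices, and note that $\ln(1/\beta)\le2\ell$. With probability at least $1-\delta/2$, every completed sample of size $m$ satisfies
$$\Big|\frac1m\sum_{i=1}^m(y_i-\bar y_i)\Big|\le\frac\lambda8+\frac{2\ell}{\lambda m}\le\frac{\epsilon}{16H}+\frac{\epsilon}{32H}.\tag{3}$$

Two contexts in one ball are within distance $2r_0$. Also, $|(p-p')\cdot f|\le\frac12\|p-p'\|_1$ for distributions $p,p'$. So, for every context $c$ in the ball,
$$|\bar y_i-T^cf(s,a)|\le\frac{2r_0L_r}H+r_0L_p\le\frac{3\epsilon}{8H}.\tag{4}$$
The average of the $y_i$ is $\hat Tf(s,a)$. Adding (3) and (4) therefore gives (2) at the vertices of $F$. Since $\hat Tf-T^cf$ is affine in $f$, (2) holds on all of $F$.

Finally, apply Lemma 3.3 with $U=NSAm$. Since $\ln(2/\delta)\le\ell\le U/128$, its bound is at most $32U/\epsilon$. ∎

### 3.1 Lower Bound

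Theorem 3.4 of Modi et al. states that a PAC algorithm with deterministic policies has $\mathbb E[B]=\Omega(\mathcal N(\mathcal C,\epsilon_1)SA/\epsilon^2)$ on some CMDP with $L_p=1$. There $\epsilon$ is sufficiently small and $\epsilon_1=1280He^4\epsilon/(H-2)$. Their proof invokes the lower bound of Dann and Brunskill (2015). We prove the following statement directly. It implies theirs because $\epsilon_1\ge32\epsilon$.

**Theorem 3.4 (Lower bound for smooth CMDP).** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $0<\epsilon\le1/64$. For every algorithm there are a CMDP on $\mathcal C$ with $L_p=1$, $L_r=0$ and a fixed context sequence such that*
$$\mathbb E[B]\ge2^{-17}\,\frac{\mathcal N(\mathcal C,32\epsilon)\,(S-2)A}{\epsilon^2}.$$

*Proof.* Put $\Delta=16\epsilon\le1/4$ and $n=S-2$. Choose a set $Z$ of $\mathcal N(\mathcal C,2\Delta)$ contexts at pairwise distance at least $2\Delta$. This can be done greedily, since fewer balls of radius $2\Delta$ cannot cover $\mathcal C$.

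An episode starts at a uniform state $i\in[n]$ and moves to one of two absorbing states, $+$ and $-$. The reward is 1 at $+$ and 0 elsewhere. Draw independent uniform actions $a^*(z,i)$ for $z\in Z$ and $i\in[n]$, and set
$$p^c(+|i,a)=\frac12+\max_{z\in Z}\ \mathbb I\{a=a^*(z,i)\}\Big(\Delta-\frac{\phi(c,z)}2\Big)_+ .$$
A maximum of $\frac12$-Lipschitz functions is $\frac12$-Lipschitz, so the CMDP is smooth with $L_p=1$. At $c=z\in Z$, the probability is $\frac12+\Delta$ for $a=a^*(z,i)$ and $\frac12$ otherwise. Begin the context sequence with $k=\lfloor nA/(32\Delta^2)\rfloor\ge nA/(64\Delta^2)$ copies of each $z\in Z$.

Consider one of these episodes, say episode $t$ with context $z$. Let $\pi_t(a|i)$ be the probability that its first action is $a$ when it starts at $i$. Fix $i$ and all entries of $a^*$ except $a^*(z,i)$. Let $P_a$ be the law of the first $k|Z|$ episodes, including the policies chosen, when $a^*(z,i)=a$. Let $P_0$ be the law when every action at $(z,i)$ reaches $+$ with probability $\frac12$.

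If $n_a$ counts the plays of $a$ at $(z,i)$, then $\sum_a\mathbb E_0n_a=k/n$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0n_a\le4\Delta^2\,\mathbb E_0n_a.$$
By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and concavity of the square root,
$$\frac1A\sum_a\mathbb E_a\,\pi_t(a|i)\le\frac1A+\sqrt{\frac{2\Delta^2k}{nA}}\le\frac34.$$

Let $w_t=1-\frac1n\sum_i\pi_t(a^*(z,i)|i)$ be the probability of a wrong first action. We have shown that $\mathbb Ew_t\ge1/4$, where the expectation includes the draw of $a^*$. Since $g_t=\frac{H-1}H\Delta w_t\ge8\epsilon w_t$, we have $w_t\le\frac18+\mathbb I\{g_t>\epsilon\}$. Hence $P(g_t>\epsilon)\ge1/8$. Summing over episodes gives $\mathbb E[B]\ge k|Z|/8$ on average over $a^*$, and so for some fixed $a^*$. ∎

## 4 Contextual Linear Combination of MDPs

Now let contexts be probability vectors in $\mathbb R^d$. Suppose $p^c=\sum_j c(j)p_j$ and $r^c=\sum_jc(j)r_j$ for $d$ unknown base MDPs. For their KWIK_LR-Rmax algorithm, Theorem 4.2 of Modi et al. states the bound
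$$O\Big(\frac{d^2H^4SA}{\epsilon^5}\log\frac1\delta\,\max\Big\{d^2,\,S^2\log^2\frac{dSA}\delta\Big\}\Big).\tag{5}$$
Lemma 3.3 applies unchanged, so only the estimates need a new analysis.

### 4.1 KWIK_LR-Rmax

**Model estimation.** Fix a pair whose updates so far are $(c_i,r_i,s_i')$. Put $G=I+\sum_ic_ic_i^\top$ and $Q=G^{-1}$. At context $c$, ridge regression predicts
$$\tilde r=c^\top Q\sum_ic_ir_i,\qquad\tilde p(s')=c^\top Q\sum_ic_i\,\mathbb I\{s'_i=s'\}.$$
Obtain $\hat r$ by clipping $\tilde r$ to $[0,1]$, and let $\hat p$ be a distribution nearest to $\tilde p$ in $\ell_1$.

**Identifying known pairs.** We consider two tests for declaring a pair known:
$$\text{(a)}\quad\|Qc\|_2\le\alpha,\qquad\qquad\text{(b)}\quad c^\top Qc\le\alpha.$$
Test (a) is due to Walsh et al. (2009) and is the one described in the text of Modi et al., although their pseudocode prints the $\ell_1$ norm. Test (b) is a modification. For both we use our own threshold:
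$$\gamma=\frac\epsilon{8H},\qquad\Lambda=d\ln\frac d\gamma+\ln\frac{2^{S+1}SA}\delta,\qquad\alpha=\frac{\gamma^2}{5\Lambda}.$$

**Theorem 4.1 (KWIK bound).** *Let $0<\epsilon,\delta\le1$. Each pair receives at most $50d\Lambda^2/\gamma^4$ updates under (a), and at most $100\Lambda^2/\gamma^2$ under (b). Under either test, with probability at least $1-\delta/2$, all predictions for known pairs satisfy $|\tilde r-r^c(s,a)|\le\gamma$ and $\|\tilde p-p^c(\cdot|s,a)\|_1\le2\gamma$.*

The proof is in Appendix A.

**Theorem 4.2 (PAC bound for the linear setting).** *With probability at least $1-\delta$,*
$$B=O\Big(\frac{dH^4SA\Lambda^2}{\epsilon^5}\Big)\ \text{ under (a)},\qquad B=O\Big(\frac{H^2SA\Lambda^2}{\epsilon^3}\Big)\ \text{ under (b)}.$$

*Proof.* On the event of Theorem 4.1, known pairs have $|\hat r-r^c|\le\gamma$ and $\|\hat p-p^c\|_1\le2\|\tilde p-p^c\|_1\le4\gamma$. Thus $|\hat Tf-T^cf|\le\gamma/H+2\gamma\le\eta/H$ for $f\in F$, and every episode is accurate. Apply Lemma 3.3 with $U$ equal to $SA$ times the update bound. ∎

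Since $\Lambda=O(d^2H/\epsilon+S\log(dSA/\delta))$, the bound for (b) implies (5), and it has smaller powers of $H$ and $1/\epsilon$. The bound for (a) is at most of order (5) times $\ln^2(8H/\epsilon)$. We do not prove (5) itself for the original test and threshold.

## 5 Related work

**Analyses of Rmax.** Rmax is due to Brafman and Tennenholtz (2002). Charging suboptimality to the probability of reaching an unknown state goes back to Kearns and Singh (2002). The closest earlier proofs are those of Kakade (2003), Strehl et al. (2009) and Modi et al. (2017). Starre et al. (2022) treat Rmax with dependent samples pooled across states. All four pass through induced MDPs and value comparisons between them, which Lemma 3.3 avoids.

**Ingredients of the upper bound.** The individual tools are known. Summing Bellman residuals along a trajectory appears in Kakade and Langford (2002), Osband et al. (2013) and Jiang et al. (2017), and is standard for optimistic algorithms. The product that bounds $\sum_tq_t$ is a variant of a lemma of Dann et al. (2017). The union bound over vertices is the device of Weissman et al. (2003), which Modi et al. also use. Our contribution is to arrange these around one bounded process, stopped at the first unknown state. Rewards and transitions then share one deviation bound, and all balls share one count of mistakes.

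**Lower bounds.** Our instances follow Modi et al., who combine the MDPs of Dann and Brunskill (2015) with a packing construction of Slivkins (2014). The comparison with an instance having no good action is the argument of Auer et al. (2002).

**Linear side information.** The trace argument in Appendix A is from Walsh et al. (2009). The determinant count appears in Dani et al. (2008), and Cesa-Bianchi et al. (2009) use tests related to (b) for selective sampling. The Gaussian integral is the method of mixtures, as in Abbasi-Yadkori et al. (2011). It is the source of our extra logarithm under test (a). Lattimore (2023) shows that the continuous-time version of that concentration bound cannot be improved in general for adaptive inputs. Dann et al. (2019) and Modi and Tewari (2020) give regret guarantees for other algorithms in linear and generalized linear CMDPs.

## 6 Conclusion

The PAC bound for Cover-Rmax follows from one drift calculation and two applications of Ville's inequality. The proof covers adaptive contexts, gives an explicit constant and saves a logarithmic factor. Lemma 3.3 needs only accurate estimates and a bound on the number of updates, so it applies to any other model class that supplies them.

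## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

N. Cesa-Bianchi, C. Gentile and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

C. Dann and E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. *NIPS*, 2015.

C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NIPS*, 2017.

C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: towards accountable reinforcement learning. *ICML*, 2019.

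W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

A. Modi, N. Jiang, S. Singh and A. Tewari. Markov decision processes with continuous side information. arXiv:1711.05726, 2017.

A. Modi and A. Tewari. No-regret exploration in contextual reinforcement learning. *UAI*, 2020.

I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NIPS*, 2013.

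A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

R. Starre, M. Loog, E. Congeduti and F. Oliehoek. An analysis of model-based reinforcement learning from abstracted observations. arXiv:2208.14407, 2022.

A. Strehl, L. Li and M. Littman. Reinforcement learning in finite MDPs: PAC analysis. *JMLR*, 2009.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

T. Walsh, I. Szita, C. Diuk and M. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## Appendix A. Proof of Theorem 4.1

Put $\beta=\delta/(2^{S+1}SA)$. Since $d/\gamma\ge8$, we have $6/\alpha=30\Lambda/\gamma^2\le(\Lambda/d)(d/\gamma)^4$. Therefore
$$d\ln(6/\alpha)+\ln(1/\beta)\le\Lambda+4d\ln(d/\gamma)+\ln(1/\beta)\le5\Lambda.\tag{6}$$
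Also $\|c\|_2\le1$, so $c^\top Qc\le\|Qc\|_2\le1$. Under either test, a known pair thus has $c^\top Qc\le\alpha$, and an unknown pair has $\|Qc\|_2>\alpha$.

**Number of updates.** Fix a pair and let $n$ be its number of updates so far. By the Sherman–Morrison formula, an update lowers $\operatorname{tr}Q$ by $\|Qc\|_2^2/(1+c^\top Qc)>\alpha^2/2$. The trace starts at $d$, so $n\le2d/\alpha^2=50d\Lambda^2/\gamma^4$ under either test. The arithmetic-geometric mean inequality and (6) then give
$$\ln\det G\le d\ln(1+n/d)\le2d\ln(2/\alpha)\le10\Lambda.\tag{7}$$
Under (b), each update multiplies $\det G$ by $1+c^\top Qc>1+\alpha\ge e^{\alpha/2}$. Hence $n\le20\Lambda/\alpha=100\Lambda^2/\gamma^2$.

**Accuracy.** Fix one of $2^S$ labels $y\in[0,1]$: either the reward, or the indicator that the next state lies in a given nonempty set. Its conditional mean at context $c$ is $c^\top\theta$ for a fixed $\theta\in[0,1]^d$. Let
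$$J(w)=\|w\|_2^2+\sum_i(y_i-c_i^\top w)^2,$$
where the sum runs over the updates of the pair so far. Its minimizer is $\hat\theta=Q\sum_ic_iy_i$, and $J(w)=J(\hat\theta)+\|w-\hat\theta\|_G^2$, where $\|u\|_G^2=u^\top Gu$. Consequently,
$$W:=\pi^{-d/2}\int_{\mathbb R^d}e^{J(\theta)-J(w)}\,dw=\frac{\exp\big(\|\hat\theta-\theta\|_G^2\big)}{\sqrt{\det G}}.$$

An update multiplies the integrand by $\exp(2x(y-c^\top\theta)-x^2)$, where $x=c^\top(w-\theta)$. By Hoeffding's lemma this has conditional mean at most $e^{-x^2/2}\le1$. By Tonelli's theorem, the ratio of successive values of $W$ also has conditional mean at most 1. Initially $W=e^{\|\theta\|_2^2}\le e^d$. So Ville's inequality, (7) and (6) show that, with probability at least $1-\beta$, at all times
$$\|\hat\theta-\theta\|_G^2\le d+d\ln(2/\alpha)+\ln(1/\beta)\le5\Lambda.$$
Whenever the pair is known for $c$, the Cauchy–Schwarz inequality gives
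$$|c^\top(\hat\theta-\theta)|\le\sqrt{5\Lambda\,c^\top Qc}\le\gamma.$$

A union bound over all pairs and labels costs $2^SSA\beta=\delta/2$. The reward label gives the claim for $\tilde r$. The set where $\tilde p>p^c$ and its complement each contribute at most $\gamma$ to $\|\tilde p-p^c\|_1$, which gives the claim for $\tilde p$. ∎
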